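# Exploration without Uncertainty Estimates: Regret Bounds for Certainty Equivalence with Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an agent must track what it does not know in order to explore an episodic MDP with $S$ states, $A$ actions and horizon $H$. Our agents fit a model, perturb its rewards without consulting visit counts, and plan as if the model were true. Over $K$ episodes, we prove that a) i.i.d. heavy-tailed noise, drawn independently of all data, gives regret $\tilde O(H^3\sqrt{S^3AK})$ with one planning call per episode, b) when the transitions are known, every data-independent noise incurs regret $\tilde\Omega(\sqrt{S^3AK})$, however it is correlated or scheduled, and c) a perturbation computed from the fitted model alone attains the minimax rate $\tilde O(\sqrt{H^3SAK})$, up to a lower-order term. Earlier guarantees for such count-free rules are larger by a factor of at least $S\sqrt A$.

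## 1 Introduction

Exploration methods in reinforcement learning (RL) are traditionally called *directed* if they record what has been tried, and *undirected* if they only inject randomness [22]. The standard undirected methods, $\epsilon$-greedy and Boltzmann exploration, can need exponentially many episodes [6, 17]. We study how well an agent can do without such a record.

**Episodic RL.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. We write $z=(h,s,a)$ for a step, state and action, so there are $N=SAH$ such triples. Playing $z$ returns a reward in $[0,1]$ with mean $r(z)$, and a next state drawn from $P(\cdot\mid z)$. If policy $\pi_k$ is used in episode $k$, the regret is
$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big).$$

**Key challenges.** *The first challenge is to explore deeply with noise that ignores the data.* Randomized value iteration [20, 2, 23] is efficient because its noise is large where visits are few. Data-independent random rewards are used in practice [16], but we know of no $\sqrt K$ regret guarantee for them.

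*The second challenge is to reach the minimax rate from a point estimate.* Inverse gap weighting [9] and log-barrier planning [15] choose a policy from a fitted model alone. Their tabular guarantees scale as $\sqrt{S^3A^2K}$, whereas the optimal rate is $\sqrt{SAK}$.

This leads to our question:

> Can an agent explore **efficiently** with noise that is independent of the data, and **optimally** with no measure of its own uncertainty?

**Our contributions.** Both answers are positive.

1. *Data-independent noise.* Adding i.i.d. Pareto-type noise to the rewards of the fitted model yields $\sqrt K$ regret with polynomial dependence on $S,A,H$ (Theorem 1). Gaussian noise needs exponentially many episodes at every scale (Proposition 4).
2. *Minimax regret.* A count-free perturbation of the plain empirical model is minimax optimal in its leading term (Theorem 2).
3. *Lower bound.* With known transitions, no data-independent noise improves on $\sqrt{S^3AK}$ beyond logarithms (Theorem 3).

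**Table 1.** Leading terms of the regret, without logarithms.

| Algorithm | Regret | Exploration rule uses |
|---|---|---|
| Optimism [3, 25] | $\sqrt{H^3SAK}$ | counts |
| RLSVI [20] | $\sqrt{H^6S^3AK}$ | counts |
| Clipped RLSVI [2] | $\sqrt{H^5S^2AK}$ | counts |
| Single-seed randomization [23] | $\sqrt{H^3SAK}$ | counts |
| Inverse gap weighting [9], log-barrier [15] | $\mathrm{poly}(H)\sqrt{S^3A^2K}$ | fitted model |
| `Barrier-CE` (this work) | $\sqrt{H^3SAK}$ | fitted model |
| `Pareto-CE`, pruned model (this work) | $\sqrt{H^6S^3AK}$ | data-independent noise |

## 2 Certainty equivalence with perturbed rewards

**Models.** A model is a pair $(\hat P,\hat r)$ in which $\hat r(z)\in[0,1]$ and each row of $\hat P$ sums to at most one. Missing mass ends the episode. Let $d^\pi(z)$ and $\hat d^\pi(z)$ be the probabilities that $\pi$ visits $z$ in the true MDP and in the model. To *plan* for a reward $f$ is to find a deterministic policy that maximizes $\langle\hat d^\pi,f\rangle$. Ties are broken arbitrarily.

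**Fitting.** Let $n_k(z)$ and $n_k(z,s')$ count the visits and transitions before episode $k$. The estimate $\hat r_k(z)$ is the empirical mean reward, or $1/2$ if $z$ is unvisited. Put $L=\log(7SNK^2)$. We consider three kernels.

- *Empirical:* $\hat P_k(s'\mid z)=n_k(z,s')/n_k(z)$, with a zero row if $z$ is unvisited.
- *Pruned:* the empirical kernel, with every transition seen fewer than $m=40H^2L$ times set to zero.
- *Exact:* $\hat P_k=P$, for an agent that knows the transitions.

Pruning can only lower the value of a policy, so it supplies no optimism.

**Perturbations.** A certainty-equivalent agent plans for $\hat r_k+\xi_k$ under $\hat P_k$. We call the noise *oblivious* if the law of the sequence $(\xi_k)$ depends only on $(S,A,H,K)$, and the sequence is independent of the MDP and its samples. Its entries may have any signs and any correlations.

## 3 Algorithm design and regret bounds

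### 3.1 Algorithm design

**Algorithm 1 (`Pareto-CE`).** The input is $\eta>0$. In episode $k$:

1. Fit $(\hat P_k,\hat r_k)$.
2. Draw independent $U(z)\sim\mathrm{Unif}(0,1)$. Set $\xi_k(z)=\eta/U(z)$ if this is less than $H$, and $\xi_k(z)=4HK$ otherwise.
3. Plan for $\hat r_k+\xi_k$ and play the resulting policy.

**Algorithm 2 (`Barrier-CE`).** Put $\eta_k=HL/\sqrt{Nk}$. In episode $k$:

1. Fit $(\hat P_k,\hat r_k)$.
2. Find a mixture of policies whose occupancy $\hat q_k$ in the model satisfies
$$\max_\pi\ \langle\hat d_k^\pi-\hat q_k,\ \hat r_k+\xi_k\rangle\le\eta_kN,\qquad\text{where }\ \xi_k(z)=\frac{\eta_k}{\hat q_k(z)+1/K}.\tag{1}$$
3. Draw a policy from the mixture and play it.

Neither algorithm clips values.

### 3.2 Regret bounds

**Theorem 1 (Oblivious noise).** *Let $\Lambda=S^2H^5$ for the pruned or exact kernel, and $\Lambda=S^2AH^6$ for the empirical kernel. With $\eta=\sqrt{\Lambda L/(NK)}$, `Pareto-CE` satisfies $\mathcal R(K)=O(\sqrt{\Lambda NKL^3})$ on every MDP. That is,*
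$$\mathcal R(K)=\begin{cases}O\big(\sqrt{H^6S^3AKL^3}\big)&\text{pruned or exact kernel},\\ O\big(\sqrt{H^7S^3A^2KL^3}\big)&\text{empirical kernel}.\end{cases}$$

**Theorem 2 (Minimax regret).** *With any of the three kernels, `Barrier-CE` satisfies, on every MDP,*
$$\mathcal R(K)=O\big(L\sqrt{H^3SAK}+S^5A^3H^{11}L^3\big).$$

**Theorem 3 (The price of obliviousness).** *There are universal constants $c,c_0>0$ with the following property. Let $S,A\ge c_0$ with $A$ even, $H\ge2\log_2S$, and $K\ge S^5A^2$. For every oblivious noise, there is an MDP on which the certainty-equivalent agent with the exact kernel has*
$$\mathcal R(K)\ge c\,\sqrt{S^3AK}\,/\log^2K.$$

**Proposition 4 (Gaussian noise).** *Let $S=A=2$ and use the exact kernel. Let $\xi_k$ have i.i.d. $\mathcal N(0,\lambda_k^2)$ entries, for any schedule $\lambda_k>0$. There is an MDP on which $\mathcal R(K)\ge K/4$ whenever $K\le\frac12e^{(H-2)/13}$.*

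*Comparison with other bounds.* The first bound of Theorem 1 matches the one Russo [20] obtained with count-dependent noise. It also improves on [9, 15] by $\sqrt A$, with a single planning call per episode. Theorem 2 improves their leading term by $S\sqrt A$.

*Tightness.* The leading term of Theorem 2 matches the $\Omega(\sqrt{H^3SAK})$ lower bound for unknown transitions [7] up to the factor $L$. For the exact kernel, Theorems 1 and 3 match up to logarithms and powers of $H$. When $H=\Theta(\log S)$ and $K$ is large, ignoring the model therefore costs a factor $\tilde\Theta(S)$.

## 4 Algorithm design: building blocks

**Exploration by heavy tails.** A single large entry $\xi(z)$ makes $z$ a goal, and the planner then coordinates all the steps needed to reach it. The tail $\eta/x$ makes a detour of cost $x$ occur with probability proportional to $1/x$. No episode costs more than $H$, so the tail beyond $H$ can be moved to a very large value at no extra cost. This helps to cover triples that are hard to reach.

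**Lemma 5.** *Fix a model, and let $\hat q$ be the expected occupancy of the policy chosen by `Pareto-CE`. Suppose that $\eta\ge H/\sqrt{NK}$ and $\varepsilon:=N\eta L\le H/2$. Put $\hat V=\max_\pi\langle\hat d^\pi,\hat r\rangle$. Then $\langle\hat q,\hat r\rangle\ge\hat V-\varepsilon$. Moreover, for every $\pi$ and every $z$ with $\hat d^\pi(z)\ge1/K$,*
$$\hat d^\pi(z)^2\le\frac{8G}{\eta}\,\hat q(z),\qquad\hat d^\pi(z)\le\frac{4H}{\eta}\,\hat q(z),\qquad\text{where }G=\hat V-\langle\hat d^\pi,\hat r\rangle+2\varepsilon.$$

**Planning with a barrier.** Consider the concave function $\langle q,\hat r_k\rangle+\eta_k\sum_z\log(q(z)+1/K)$ on the occupancies of the model. The left side of (1) is its Frank–Wolfe duality gap at $\hat q_k$. Within $t$ iterations, Frank–Wolfe finds a point whose gap is $O(1/t)$ times the smoothness times the squared diameter [12]. Here these two quantities are at most $\eta_kK^2$ and $2H$. Each iteration is one planning call, so `Barrier-CE` runs in polynomial time.

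Since $\langle\hat q_k,\xi_k\rangle\le\eta_kN$, condition (1) gives, for every $\pi$,
$$\langle\hat d_k^\pi-\hat q_k,\hat r_k\rangle\le2\eta_kN-\langle\hat d_k^\pi,\xi_k\rangle.\tag{2}$$

## 5 Theoretical analysis: proof outline

Let $\Delta(z)=V_h^\star(s)-Q_h^\star(s,a)$, and let $e_k=r+PV^\star-\hat r_k-\hat P_kV^\star$ be the error of the model on the true optimal value. Write $\hat d_k^\star$ and $\hat q_k$ for the model occupancies of an optimal policy and of the agent. Then
$$\langle\hat q_k,\Delta\rangle=\underbrace{\langle\hat d_k^\star-\hat q_k,\hat r_k\rangle+\langle\hat d_k^\star,e_k\rangle}_{\text{learning}}\ -\ \underbrace{\langle\hat q_k,e_k\rangle}_{\text{estimation}}.\tag{3}$$
The only value function in (3) is $V^\star$, which is fixed and bounded. This is why large perturbed values do no harm.

**Bounding the estimation error.** This error is incurred on the agent's own trajectories. It is controlled by the growth of the counts and the law of total variance.

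**Bounding the learning error.** If the optimal policy looks poor in the model, the first term of (3) is negative. Lemma 5 and (2) show that this negative term offsets any lack of coverage.

We then charge the remaining error only to the $SH$ triples of one optimal policy, and only in the direction $V^\star$. Analyses based on density estimation pay for all $S^2AH$ parameters instead. For Theorem 2, a second step shows that rarely seen transitions contribute only a term polylogarithmic in $K$.

**The lower bound.** The hard MDP has three obstacles in series: a gate, a random draw among $\Theta(S)$ contexts, and a choice among $\Theta(SA)$ leaves. Noise that is often large causes high regret on other MDPs. Any other noise opens the gate with probability about $1/S$. An underestimated leaf is then sampled at rate about $1/(S^3A)$.

## 6 Related work: randomized and count-free exploration

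*Randomized value functions.* RLSVI and its refinements [17, 20, 2, 23] scale their noise by the counts; see [26] for a survey. Ouhamma, Basu and Maillard [18] perturb only the rewards of a fitted model, using a data-dependent covariance. They avoid clipping by evaluating model errors against bounded, unperturbed values. Identity (3) uses the same device.

*Undirected exploration.* Naive noise is optimal in linear-quadratic control [21]. In bandits, Boltzmann exploration with a monotone schedule is suboptimal [4]. Using each state as a goal is a standard way to obtain coverage [13], and a diverse set of tasks makes myopic exploration sample-efficient [24]. Heavy-tailed perturbations are known to be effective in bandits with importance-weighted estimates [11].

*Inverse gap weighting.* This principle is due to [1, 10], and was extended to MDPs in [9, 19]. Lemma 5 shows that i.i.d. noise realizes a form of it. The log-barrier objective on occupancies appears in [15], and our contribution for `Barrier-CE` is its minimax analysis. Lee and Oh [14] obtain minimax regret with a count-based bonus proportional to $1/n_k(z)$, and we balance variance against the bonus as they do. Separating well-observed transitions from the others is also an established technique; see for instance [19].

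## 7 Conclusion and future work

Data-independent reward noise suffices for $\sqrt K$ regret in tabular RL, and a fitted model suffices for the minimax rate. Several gaps remain:

- We have not determined the optimal power of $H$ for oblivious noise.
- We do not know whether pruning is needed for the $\sqrt A$ dependence in Theorem 1.
- Theorem 3 is proved only for the exact kernel.
- The lower-order term in Theorem 2 is not optimized.

---

# Appendix

## A Notations

The symbol $\lesssim$ hides universal constants. Products of vectors and inequalities between vectors are entrywise.

| Symbol | Meaning |
|---|---|
| $M,\ W$ | $M=2Sm=80SH^2L$ and $W=HNML=80S^2AH^4L^2$ |
| $PV^\star(z)$ | $\sum_{s'}P(s'\mid z)V^\star_{h+1}(s')$ |
| $\sigma(z)^2$ | $1+\mathrm{Var}_{s'\sim P(\cdot\mid z)}V^\star_{h+1}(s')$ |
| $\pi^\star,\ Z^\star$ | a deterministic policy that is greedy for $Q^\star$, and its $SH$ triples |
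| $d^\star,\ \hat d_k^\star$ | the true and model occupancies of $\pi^\star$ |
| $q_k,\ \hat q_k$ | the expectations of $d^{\pi_k}$ and $\hat d_k^{\pi_k}$ given the earlier episodes |
| $\rho_k,\ w_k$ | $\rho_k=q_k+1/K$ and $w_k=\sum_{t\le k}\rho_t$ |
| $\alpha_k,\ b_k$ | $\alpha_k=\sigma\sqrt{L/(L+w_k)}$ and $b_k=M/(M+w_k)$ |

## B Regret analysis

We use two lemmas, proved in Appendices C and D.

**Lemma 6.** *With probability at least $1-1/K$, the following hold for all $k\le K$ and all policies $\pi$.*

1. *$|e_k|\le H$ and $|e_k|\lesssim\alpha_k+Hb_k$.*
2. *For every $f$ with entries in $[0,1]$,*
$$\langle d^\pi,f\rangle\le2\langle\hat d_k^\pi,f\rangle+14H\min\{\langle d^\pi,b_k\rangle,\langle\hat d_k^\pi,b_k\rangle\}.$$
3. *$\hat d_k^\pi\le2d^\pi+\zeta_k^\pi$, where $\zeta_k^\pi\ge0$ has mass at most $14\langle d^\pi,b_k\rangle$ at each step $h$. For the pruned and exact kernels, $\zeta_k^\pi=0$.*

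**Lemma 7.** *Every policy satisfies $\langle d^\pi,\sigma^2\rangle\le3H^2$. Moreover, $\sum_k\rho_k\alpha_k^2\le\sigma^2L^2$ and $\sum_k\rho_kb_k\le ML$ entrywise.*

We work on the event of Lemma 6, whose complement adds at most $H$ to the regret. Let $\zeta_k$ be the average of $\zeta_k^{\pi_k}$ over the draw of $\pi_k$. The two lemmas give
$$\hat q_k+1/K\le2\rho_k+\zeta_k,\qquad\sum_k\big(\langle\rho_k,b_k\rangle+\|\zeta_k\|_1\big)\le15W.\tag{4}$$

### B.1 Estimation error

**Lemma 8.** *Put $\Gamma_k=\langle\hat d_k^\star-\hat q_k,\hat r_k\rangle+\langle\hat d_k^\star,|e_k|\rangle$. Then*
$$\sum_k\langle q_k,\Delta\rangle\le2\sum_k\Gamma_k+O\big(LH\sqrt{NK}+HW\big).$$

By the performance difference identity, the expectation of the left side is $\mathcal R(K)$.

*Proof.* For every triple,
$$V_h^\star(s)-\hat P_kV^\star(z)=\Delta(z)+\hat r_k(z)+e_k(z).$$
Summing against $\hat d_k^\pi$, the left side telescopes. Hence $V_1^\star(s_1)=\langle\hat d_k^\pi,\Delta+\hat r_k+e_k\rangle$ for every $\pi$. Since $\Delta$ vanishes on $Z^\star$, this proves (3).

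Apply Lemma 6(2) with $f=\Delta/H$, then (3), then Lemma 6(1) and 6(3):
$$\langle q_k,\Delta\rangle\le2\Gamma_k+O\big(\langle q_k,\alpha_k\rangle+H^2\langle q_k,b_k\rangle+H\|\zeta_k\|_1\big).$$
By Lemma 7 and (4), the last two terms sum to $O(HW)$. By Cauchy–Schwarz and Lemma 7,
$$\sum_k\langle q_k,\alpha_k\rangle\le\Big(\sum_k\langle q_k,\sigma^2\rangle\Big)^{1/2}\Big(\sum_k\langle\rho_k,\alpha_k^2/\sigma^2\rangle\Big)^{1/2}\le\sqrt{3H^2K\cdot NL^2}.\qquad\square$$

### B.2 Learning error of `Pareto-CE`: proof of Theorem 1

Put $\varepsilon=N\eta L$, so that the claimed bound is $O(K\varepsilon)$. It is trivial if $\varepsilon>H/2$. Otherwise Lemma 5 applies.

Fix $k$, and write $d=\hat d_k^\star$ and $g=\hat V-\langle d,\hat r_k\rangle$. Then $G=g+2\varepsilon$, and the first term of $\Gamma_k$ is at most $\varepsilon-g$. To bound $\langle d,|e_k|\rangle$, we split $Z^\star$ into three classes.

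*First class: $d(z)<1/K$.* These triples contribute at most $SH^2/K$.

*Second class: $d(z)\ge1/K$ and $\hat q_k(z)\le2\zeta_k(z)$.* Lemma 5 gives $d(z)\le8H\zeta_k(z)/\eta$. These triples contribute at most $8H^2\|\zeta_k\|_1/\eta$.

*Third class: all other triples.* Here (4) gives $\hat q_k\le4\rho_k$. By Lemma 5, $d^2\le32G\rho_k/\eta$ and $d\le16H\rho_k/\eta$. Let $C$ be the constant in Lemma 6(1). Summing over this class, Cauchy–Schwarz and AM–GM give
$$C\sum d\,\alpha_k\le C\Big(\frac{32\,G\,SH}{\eta}\sum_{Z^\star}\rho_k\alpha_k^2\Big)^{1/2}\le G+\frac{8C^2SH}{\eta}\sum_{Z^\star}\rho_k\alpha_k^2.$$
We also have $CH\sum d\,b_k\le16CH^2\eta^{-1}\sum_{Z^\star}\rho_kb_k$.

When these bounds are added, $g$ cancels:
$$\Gamma_k\le3\varepsilon+\frac{SH^2}{K}+\frac{O(1)}{\eta}\Big(H^2\|\zeta_k\|_1+\sum_{Z^\star}\rho_k\big(SH\alpha_k^2+H^2b_k\big)\Big).$$
Sum over $k$, using Lemma 7 and $\sigma\le H$. The sum over $Z^\star$ contributes $O(S^2H^5L^2)$. The term $H^2\sum_k\|\zeta_k\|_1$ is zero for the pruned and exact kernels. For the empirical kernel it is $O(H^2W)=O(S^2AH^6L^2)$. In all cases,
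$$\sum_k\Gamma_k\lesssim K\varepsilon+SH^2+\Lambda L^2/\eta=2K\varepsilon+SH^2.$$
Finally, $K\varepsilon=\Lambda NL^3/\varepsilon\ge2\Lambda NL^3/H\gtrsim HW$. So $K\varepsilon$ dominates $SH^2$ and both remaining terms of Lemma 8. $\square$

### B.3 Learning error of `Barrier-CE`: proof of Theorem 2

Apply (2) to $\pi^\star$, and use $|e|-\xi\le e^2/(4\xi)$:
$$\Gamma_k\le2\eta_kN+\frac1{4\eta_k}\big\langle\hat d_k^\star,\ (\hat q_k+1/K)\,e_k^2\big\rangle.$$

*Step 1: isolating the main term.* Put $\beta_k=\langle d^\star,b_k\rangle$. We use the following entrywise bounds:

- $e_k^2\lesssim\alpha_k^2+H^2b_k^2\lesssim H^2b_k$;
- $d^\star b_k\le\beta_k$;
- $\hat d_k^\star\le2d^\star+14\beta_k$, by Lemma 6(3).

Together with (4), they give
$$\hat d_k^\star\,(\hat q_k+1/K)\,e_k^2\ \lesssim\ d^\star\rho_k\alpha_k^2+H^2\beta_k\,(\rho_kb_k+\zeta_k).$$
Since $\eta_k$ is decreasing, Lemma 7 and (4) yield
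$$\sum_k\Gamma_k\lesssim N\sum_k\eta_k+\frac{H^2L^2}{\eta_K}+H^2W\max_k\frac{\beta_k}{\eta_k}.\tag{5}$$
The first two terms are $O(LH\sqrt{NK})$.

*Step 2: $\beta_k$ decays as fast as $\eta_k$.* By (2), $\langle\hat d_k^\star,\xi_k\rangle\le2\eta_kN+H$. Therefore
$$\hat d_k^\star\le(2N+H/\eta_k)(2\rho_k+\zeta_k).$$
Lemma 6(2) with $f=b_k$ gives $\beta_k\le16H\langle\hat d_k^\star,b_k\rangle$. The sequence $\beta_k$ is nonincreasing, so (4) implies
$$j\beta_j\le\sum_{k\le j}\beta_k\lesssim H\big(N+\sqrt{Nj}\big)W.$$
Thus $\beta_j\lesssim HW\sqrt{N/j}$ for $j\ge N$. The same bound holds for $j<N$, because $\beta_j\le H$. It follows that $\beta_j/\eta_j\lesssim WN/L$ for all $j$.

The last term of (5) is therefore $O(H^2W^2N/L)=O(S^5A^3H^{11}L^3)$. Lemma 8 completes the proof. $\square$

## C Concentrations: proof of Lemma 6

Draw the samples at each triple in advance. Let $r_n(z)$ and $p_n(\cdot\mid z)$ be the averages of the first $n$ of them. Consider the event that, for all $z,s'$ and all $n,k\le K$,
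$$|r_n-r|\le\sqrt{L/n},\qquad|p_nV^\star-PV^\star|\le\sigma\sqrt{2L/n}+HL/n,$$
$$|p_n(s'\mid z)-P(s'\mid z)|\le\sqrt{2P(s'\mid z)L/n}+L/n,\qquad n_k\ge\tfrac12\sum_{t<k}q_t-L.$$
The first three bounds follow from the inequalities of Hoeffding and Bernstein. The fourth follows from [5, Lemma F.4]: with probability at least $1-e^{-L}$, a sum of adapted indicators is at all times at least half the sum of their conditional means, minus $L$. The total failure probability is at most $7SNKe^{-L}=1/K$.

On this event $w_k\le2n_k+4L$. Hence, for every $c\ge L$,
$$\min\{1,c/n_k\}\le7c/(c+w_k).\tag{6}$$

*Part 1.* Both $r+PV^\star$ and $\hat r_k+\hat P_kV^\star$ lie in $[0,H]$, so $|e_k|\le H$. If $n_k(z)<M$, then $b_k(z)\ge1/7$ by (6), and the second claim follows. Otherwise pruning removes mass at most $Sm/n_k$, so
$$|e_k|\le3\sigma\sqrt{L/n_k}+HM/n_k.$$
We conclude by (6).

*Parts 2 and 3.* These are immediate for the exact kernel. For the other two, call a transition $(z,s')$ *trusted* if $y=n_k(z,s')\ge m$. Put $x=n_k(z)P(s'\mid z)$. Then
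$$|y-x|\le\sqrt{2xL}+L\le\frac x{8H}+5HL=\frac{x+m}{8H}.$$
For a trusted transition, both $x/y$ and $y/x$ are therefore at most $1+2/(7H)$. For an untrusted transition, $x\le2m$. So the untrusted transitions out of $z$ have total probability at most $\min\{1,M/n_k(z)\}\le7b_k(z)$, under both $P$ and $\hat P_k$.

Let $d^\circ(z)$ and $\hat d^\circ(z)$ be the true and model probabilities that $\pi$ reaches $z$ through trusted transitions only. Multiplying the ratios along a path shows that they are within a factor $e^{2/7}\le2$ of each other. In particular, $d^\circ\le\min\{d^\pi,2\hat d_k^\pi\}$.

Now consider the first untrusted transition of a trajectory. At each step, $d^\pi-d^\circ$ has mass at most $7\langle d^\circ,b_k\rangle$, which gives part 2. In the same way, $\zeta_k^\pi:=\hat d_k^\pi-\hat d^\circ$ has mass at most $7\langle\hat d^\circ,b_k\rangle\le14\langle d^\pi,b_k\rangle$ at each step. It vanishes for the pruned kernel. This gives part 3. $\square$

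## D Technical results

**Proof of Lemma 5.** For $x\in[\eta,4HK]$, we have $\mathbb P(\xi(z)\ge x)=\eta/\min\{x,H\}$. Hence
$$\mathbb E\min\{H,\xi(z)\}=\eta\big(1+\log(H/\eta)\big)\le\eta L.$$
Let $d_\xi$ be the occupancy of the chosen policy. Since $\xi\ge0$, optimality gives
$$\hat V-\langle d_\xi,\hat r\rangle\le\min\Big\{H,\sum_z\xi(z)\Big\}\le\sum_z\min\{H,\xi(z)\}.$$
Taking expectations proves the first claim.

Now fix $\pi$ and $z$, with $d=\hat d^\pi(z)\ge1/K$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{z'\ne z}\min\{H,\xi(z')\}<2\varepsilon\le H.$$
On that event no term is truncated, so $\sum_{z'\ne z}\xi(z')<2\varepsilon$. Comparing the chosen policy with $\pi$ gives
$$\hat V+2\varepsilon+d_\xi(z)\,\xi(z)\ge\langle\hat d^\pi,\hat r\rangle+d\,\xi(z).$$
If also $\xi(z)\ge2G/d$, then $d_\xi(z)\ge d/2$. The two events are independent. Also $2G/d\in[\eta,4HK]$, because $2\varepsilon\le G\le2H$. Therefore
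$$\hat q(z)\ge\frac{d\eta}4\max\Big\{\frac d{2G},\frac1H\Big\}.\qquad\square$$

**Proof of Lemma 7.** Along any trajectory, $H\ge V_h^\star(s_h)\ge PV^\star(z_h)\ge0$. Shifting the index in the sum of second moments,
$$\langle d^\pi,\sigma^2\rangle-H\le\mathbb E\sum_h\big[V_h^\star(s_h)^2-PV^\star(z_h)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^\star(s_h)-PV^\star(z_h)\big]\le2H^2.$$
The other two claims follow from $\sum_k\rho_k/(c+w_k)\le\log(K+2)\le L$, which holds for every $c\ge1$. $\square$

## E Lower bounds

In this appendix the kernel is exact. Rewards are deterministic and equal to $1/2$ unless stated otherwise. The *score* of a path is the sum of the noise along it.

### E.1 Proof of Proposition 4

There are two states, a lock and an absorbing sink, and the agent starts in the lock. One action stays in the lock, and the other moves to the sink. The staying action in the lock pays $1$ at step $H$.

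Until that triple is played, all estimates equal $1/2$. The agent can then play it only if $F\ge0$, where $F$ is the score of always staying minus the best score of leaving at step 1.

After division by $\lambda_k$, the variable $F$ is a $\sqrt{2H}$-Lipschitz function of standard Gaussians, with mean $-(H-1)/\sqrt\pi$. Gaussian concentration gives
$$\mathbb P(F\ge0)\le e^{-(H-1)^2/(4\pi H)}\le e^{-(H-2)/13}.$$
So with probability at least $1/2$, each of the $K$ episodes loses $1/2$. $\square$

### E.2 Low regret forces small noise

We turn to Theorem 3. Let $R$ be the worst-case regret of the agent. It also bounds the average regret on a random MDP.

Let $J+1=2^D$ be the largest power of two that is at most $S/3$. Then $S/7\le J\le S/3$ and $2D+1\le H$. In a *binary tree*, each state sends $A/2$ actions deterministically to each of its two children. Our constructions end in one common sink, whose noise affects no earlier decision and is ignored.

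Adding a constant to all the noise at one step changes no decision. We therefore assume that $\max_{s,a}\xi_k(h,s,a)=0$ for every $h$, and define
$$\delta_k=\sum_{h=D+1}^{2D+1}\frac1{SA}\sum_{s,a}\min\{1,-\xi_k(h,s,a)\}.$$

**Lemma 9.** $\sum_k\mathbb E\delta_k\lesssim(1+R\log K)\log S$.

*Proof.* Fix $h\in[D+1,2D+1]$ and $y\in(0,1/2]$. Take a binary tree of depth $D$, continued by $J+1$ disjoint chains up to step $h$. Label the ends of the chains by a uniformly random injection into the states. Give reward $1/2+y$ to a uniformly random reachable triple $z^\circ$ at step $h$. Then $z^\circ$ is uniform over all $SA$ triples of that step.

Condition on $\xi_k$ and $z^\circ$, and suppose that $\xi_k(z^\circ)<-y$. Let $z^+$ be a triple at step $h$ with zero noise. There are two cases.

- If $z^+$ and $z^\circ$ share a state, the agent does not play $z^\circ$.
- Otherwise, the state of $z^+$ ends another chain with probability $J/(S-1)\ge1/7$. Given this, by symmetry, the best score for reaching it is at least that for reaching $z^\circ$ with probability at least $1/2$. The agent then does not play $z^\circ$.

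Each such episode loses $y$. Let $F(y)$ be the sum over $k$ of the expected fraction of triples at step $h$ with $\xi_k<-y$. We have shown that $F(y)\le14R/y$ for $y\le1/2$. By monotonicity, $F(y)\le\min\{K,28R/y\}$ on $(0,1]$. Hence $\int_0^1F\le1+28R\log K$. Summing over $h$ finishes the proof. $\square$

### E.3 The hard instance

Let $\epsilon^2=\gamma J^3A/K$, where the universal constant $\gamma\le1$ is chosen below. Since $K\ge S^5A^2$, we have $J\epsilon\le1$ and $A\le J/\epsilon^2$.

- **Contexts.** Step $D+1$ has $J$ pairs of states, called contexts. In each pair, a fair coin makes one context *real* and the other a *decoy*.
- **Trees.** Each context starts its own private path $v_0,\dots,v_D$. From $v_t$ with $t<D$, half of the actions lead to $v_{t+1}$. The others lead to the root of a complete binary tree $T_t$, which ends at step $2D+1$ and is shared by all contexts. Each context thus sees a complete binary tree of depth $D$. The $(J+1)A$ triples at the bottom of that tree are its *leaves*.
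- **Targets.** For the real context of pair $i$, one uniformly random action at $v_D$ is *target $i$*. Its reward is Bernoulli with mean $1/2+\epsilon$.
- **Gate.** Steps $1,\dots,D$ form a binary tree whose $J+1$ exits are numbered $0,\dots,J$ by a uniformly random permutation. Exit $j\ge1$ leads to the decoy of pair $j$. The actions of exit $0$ pay $1/2-\epsilon/2$ and lead to a uniformly random real context.
- **Labels.** The states at each step $h\ge2$, and the actions at each state, are permuted uniformly at random.

All these choices are independent. No step uses more than $3J\le S$ states. The optimal value is $H/2+\epsilon/2$.

Fix an episode $k$. Let $G_j$ be the best score from $s_1$ through exit $j$. Let $X_j$ and $Y_j$ be the best scores from the real context and from the decoy of pair $j$, and let $\bar X$ be the mean of the $X_j$. Define
$$B_k=\{G_0+\bar X-\epsilon/4\ge G_j+Y_j\ \text{ for all }j\ge1\}.$$
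Let $O_{k,i}$ be the event that target $i$ is the unique leaf with the best score from its context. Put $\varphi_k=\frac1J\sum_i\mathbf 1\{O_{k,i}\}$. These objects depend only on $\xi_k$ and the instance.

**Lemma 10.** *Let $\theta\in(0,1)$, $A\ge2/\theta$ and $J\ge4/\theta$. Then*
$$\mathbb E\big[\varphi_k\mathbf 1\{B_k\}\big]\lesssim\frac{1+\mathbb E\delta_k/\epsilon}{J^2A},\qquad\mathbb E\big[\varphi_k\mathbf 1\{\varphi_k>\theta\}\big]\le\frac8{\theta J^2A}.$$

*Proof.* Condition on $\xi_k$ throughout, and fix $i$.

*The target is rarely the best leaf.* Let $\mathcal T$ be the labelled tree seen from the real context of pair $i$, with neither its private path nor its target marked. The random labelling is invariant under the automorphisms of this tree. So, given $\mathcal T$, the target is uniform among the leaves, and
$$\mathbb P(O_{k,i}\mid\mathcal T)\le1/(JA).\tag{7}$$

*Most pairs have a good score.* Let $-x'$ be the smaller of the best scores from the two children of the root of $\mathcal T$. Let $x''$ be the $(JA/2)$-th largest value of $-\xi_k$ at step $D+1$. Then $x=x'+x''$ is a function of $\mathcal T$.

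Along any path fixed before the relabelling, each triple is uniform within its step. Hence $\mathbb E\min\{1,x'\}\le2\delta_k$. By Markov's inequality, $\min\{1,x''\}\le14\delta_k$. Therefore
$$\mathbb E\min\{1,x\}\le16\delta_k.\tag{8}$$

Put $m_j=\max\{X_j,Y_j\}\le0$, which does not depend on the coins. Each pair has $A$ triples leading to the root of $T_0$, and the best score from that root is at least $-x'$. Fewer than $JA/2$ triples at step $D+1$ have noise below $-x''$. So more than $J/2$ pairs satisfy $m_j\ge-x$.

*The gate is rarely opened.* Condition also on the labels, the target actions and the coin of pair $i$. This determines $O_{k,i}$, $x$ and all the $m_j$. Let
$$u=\Big\lfloor\frac J2\min\Big\{1,\frac\epsilon{4x}\Big\}\Big\rfloor,$$
and suppose first that $u\ge1$. The $u$-th largest value $m_{(u)}$ is at least $-x$, so
$$\bar X\le(1-u/J)\,m_{(u)}\le m_{(u)}+\epsilon/8.$$
Each of the top $u$ pairs, other than pair $i$, satisfies $Y_j=m_j$ independently with probability at least $1/2$. For each such $j$, the event $B_k$ implies $G_0>G_j$. The numbering of the exits is uniform, so the conditional probability of $B_k$ is at most
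$$\mathbb E\frac1{1+\mathrm{Bin}(u-1,1/2)}\le\frac2u\le\frac4{u+1}.$$
The final bound is trivial for $u=0$. Since $J\epsilon\le1$, the conditional probability is thus
$$O\Big(\frac1J+\frac{\min\{1,x\}}{J\epsilon}\Big).$$
Combining this with (7) and (8), and averaging over $i$, proves the first claim.

*The tail of $\varphi_k$.* Given the labels and all the coins, the events $O_{k,j}$ are independent, and each has probability at most $1/A\le\theta/2$. If $\varphi_k>\theta$, then at least $3\theta J/4$ of those with $j\ne i$ occur. By Chebyshev's inequality, this has probability at most $8/(\theta J)$. Multiplying by $\mathbb P(O_{k,i})\le1/(JA)$ and averaging over $i$ proves the second claim. $\square$

### E.4 Proof of Theorem 3

Suppose for a contradiction that $R\le\epsilon K/\log^2K$. For $c_0$ large, Lemma 9 gives $\sum_k\mathbb E\delta_k\lesssim\epsilon K$.

**Step 1: targets are often underestimated.** Let $\mu_{i,n}$ be the mean of the first $n$ rewards of target $i$, drawn in advance. For $\kappa\in(0,1)$, put $n_0=\lfloor\kappa/\epsilon^2\rfloor$. Call target $i$ *lucky* if $\mu_{i,n}<1/2$ for fewer than $\kappa^2/\epsilon^2$ indices $1\le n<n_0$.

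For fair coins, the fraction of such indices converges in law to the arcsine distribution [8], which has no atom at zero. By Pinsker's inequality, the bias $\epsilon$ changes the law of $n_0$ samples by at most $\sqrt{2\kappa}$ in total variation. We can therefore fix a universal $\kappa$ such that, for all small enough $\epsilon$, a target is lucky with probability at most $1/64$. Recall that $\epsilon\le1/J$.

A target is *mature* once it has been sampled $n_0$ times. A *rescue* is a sample of a target whose current estimate is below $1/2$. A mature target that is not lucky has received at least $\kappa^2/\epsilon^2$ rescues. Let $\tau\le K$ be the number of episodes that begin with fewer than $J/16$ mature targets.

**Step 2: the estimates seldom open the gate.** Say that episode $k$ *enters* if its policy takes exit $0$. In that case, let $I_k$ be the set of targets that the policy reaches from their contexts. Otherwise put $I_k=\emptyset$. Given the policy, each $i\in I_k$ is sampled with probability $1/J$.

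Call an episode *attracted* if it enters although $B_k$ fails. At most $A$ episodes enter through an action not played before. In every other entering episode, comparing the chosen policy with the best route through exit $j$ gives
$$G_0-\frac\epsilon2+\bar X+\frac1J\sum_{i\in I_k}\Big(\hat r_k(i)-\frac12\Big)\ge G_j+Y_j\qquad\text{for all }j\ge1.$$
If such an episode is attracted, the term $\frac1J\sum_{i\in I_k}(\hat r_k(i)-\frac12)$ therefore exceeds $\epsilon/4$. Define
$$f_k(i)=2\epsilon\,\mathbf 1\{i\text{ is not mature}\}+\big(\hat r_k(i)-\tfrac12-2\epsilon\big)_+.$$
Then $\hat r_k(i)-\frac12\le f_k(i)+2\epsilon\,\mathbf 1\{i\text{ is mature}\}$. If also $k\le\tau$, it follows that $\frac1J\sum_{i\in I_k}f_k(i)\ge\epsilon/8$.

The left side is the conditional expectation of $f_k$ at the sampled target, counted as zero if no target is sampled. Its expected sum over all episodes is at most
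$$J\Big(2\epsilon n_0+\sum_{n\ge1}\mathbb E\big(\mu_{1,n}-\tfrac12-2\epsilon\big)_+\Big)\le J\Big(\frac2\epsilon+\int_\epsilon^\infty\sum_{n\ge1}e^{-2nt^2}\,dt\Big)\le\frac{5J}{2\epsilon},$$
by Hoeffding's inequality. So the expected number of attracted episodes up to $\tau$ is at most $A+20J/\epsilon^2\le21J/\epsilon^2$.

**Step 3: rescues are rare.** An entering policy is optimal for the perturbed reward from every real context. So if $i\in I_k$ and $\hat r_k(i)<1/2$, then $O_{k,i}$ holds. The conditional probability of a rescue in episode $k$ is thus at most
$$\varphi_k\mathbf 1\{k\text{ enters}\}\le\varphi_k\mathbf 1\{B_k\}+\varphi_k\mathbf 1\{\varphi_k>\theta\}+\theta\,\mathbf 1\{k\text{ is attracted}\}.$$
Use Lemma 10, Step 2, and the identity $K/(J^2A)=\gamma J/\epsilon^2$. For a universal constant $C$, the expected number of rescues up to $\tau$ is at most
$$\big(C\gamma/\theta+21\theta\big)\,J/\epsilon^2.$$
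Choose $\theta$ and then $\gamma$ so that the bracket is at most $\kappa^2/64$. Then choose $c_0$ large enough in terms of these constants.

By Step 1, the expected number of mature targets after episode $\tau$ is at most $J/64+J/64$. If $\tau<K$, this number is at least $J/16$. Markov's inequality gives $\mathbb P(\tau<K)\le1/2$.

**Step 4: the regret.** Episode $k$ loses $\epsilon/2$ if it does not enter, and $\epsilon(1-|I_k|/J)$ if it does. For $k\le\tau$, the loss is therefore at least $\epsilon/2$ minus $\epsilon$ times the probability of sampling a target that is not mature. At most $Jn_0$ such samples occur in total. Hence
$$R\ge\frac\epsilon2\,\mathbb E\tau-\epsilon Jn_0\ge\frac{\epsilon K}4-\frac J\epsilon\ge\frac{\epsilon K}8,$$
where the last step uses $\gamma J^2A\ge8$. For $c_0$ large, this contradicts our assumption. We conclude that
$$R>\frac{\epsilon K}{\log^2K}=\frac{\sqrt{\gamma J^3AK}}{\log^2K},$$
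and Theorem 3 follows from $J\ge S/7$. $\square$
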